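# The Storage Complexity of Online Nonnegative Matrix Factorization with General Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**—Online nonnegative matrix factorization (NMF) saves memory by discarding each coefficient vector after use. This is harmless when the coefficient subproblem is convex. We prove that for general divergences it can have an exponential cost. There are Bregman divergences for which every algorithm with oracle access to the divergence needs either $\Omega(NK)$ bits, the size of the whole $K\times N$ coefficient matrix, or $2^{\Omega(K)}$ queries, merely to descend from a given factorization to an approximately critical dictionary. The bound holds for randomized algorithms with free access to all the data, and batch gradient descent matches its storage up to a logarithmic factor. We derive it from a lower bound for smooth finite sums with one latent vector per sample. Conversely, we give a one-pass algorithm that stores past dictionaries instead of coefficients. For every smooth divergence, including the Itakura–Saito divergence, it converges almost surely to the critical set, and it reaches accuracy $\epsilon$ with $O(\epsilon^{-2})$ stored dictionaries.

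## I. Introduction

NMF [1] represents the columns $\mathbf v_1,\dots,\mathbf v_N$ of a nonnegative $F\times N$ matrix by a dictionary $\mathbf W$ with $K$ columns. One solves

$$\min_{\mathbf W\in\mathcal C,\ \mathbf h_1,\dots,\mathbf h_N\in\mathcal H}\ \frac1N\sum_{j=1}^N d(\mathbf v_j\Vert \mathbf W\mathbf h_j),\tag{1}$$

where $\mathcal C$ and $\mathcal H$ are sets of nonnegative matrices and vectors. The divergence $d$ is chosen to suit the noise. In audio, for example, the Itakura–Saito (IS) divergence is standard [2].

A batch method keeps all $N$ coefficient vectors, and can descend to a critical point for any smooth $d$. An online method keeps none. It computes the coefficient vector of each arriving sample from scratch (the *coding problem*), updates $\mathbf W$, and forgets the sample.

Zhao, Tan and Xu [3] sought one online framework for general divergences, with storage independent of the length of the stream. Their convergence theorem concerns divergences that are convex in the second argument. They left the others open and identified two obstacles: the expected loss is nonsmooth and nonconvex, and the coding problem is hard to solve globally. We determine what the second obstacle costs.

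### A. Prior Works

Guarantees for online matrix factorization [3]–[6] use globally optimal or nearly optimal coefficients, which convexity makes available. Online IS-NMF was introduced in [7] without such a guarantee. The theory of subgradient methods for tame functions [8]–[10] has since addressed much of the first obstacle. Applying it to the expected loss, however, still requires an oracle that solves the coding problem globally.

### B. Challenges and Main Contributions

Batch methods need no such oracle, so one might expect a local solver to suffice online too. But as $\mathbf W$ changes, a solver started afresh may jump to a worse local minimum. The mean update then need not be a gradient. We show that no algorithm with small storage repairs this in general.

The main difficulty is that criticality is a weak requirement. An algorithm may use saddle points as coefficients, or randomize among several critical coefficients so that their gradients cancel. A lower bound must exclude all these shortcuts.

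Our contributions are as follows.

1. We prove that finding a critical point of a smooth finite sum with local latent vectors requires either exponentially many queries or storage proportional to the total dimension of those vectors (Theorem 2).
2. We transfer this bound to NMF with a Bregman divergence and ordinary box constraints (Theorem 3). An efficient black-box framework with bounded storage therefore cannot exist.
3. We give a one-pass algorithm for all smooth divergences that needs neither convexity nor a coding oracle (Theorem 1).

## II. Notations and Overview of Divergences

We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. Norms are Euclidean, and $\Pi_{\mathcal S}$ is the projection onto $\mathcal S$. For a compact convex set $\mathcal S$ and $\mathbf x\in\mathcal S$, define

$$\operatorname{gap}_{\mathcal S}(\mathbf g,\mathbf x)=\max_{\mathbf x'\in\mathcal S}\langle \mathbf g,\mathbf x-\mathbf x'\rangle .$$

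A differentiable function is critical at $\mathbf x$ over $\mathcal S$ exactly when its gradient has zero gap.

The Bregman divergence of a smooth, strictly convex generator $\omega$ is

$$d(\mathbf v\Vert\mathbf y)=\omega(\mathbf v)-\omega(\mathbf y)-\langle\nabla\omega(\mathbf y),\mathbf v-\mathbf y\rangle .$$

It satisfies

$$\nabla_{\mathbf y}d(\mathbf v\Vert\mathbf y)=\nabla^2\omega(\mathbf y)(\mathbf y-\mathbf v).\tag{2}$$

It need not be convex in $\mathbf y$. The $\beta$-divergences with $\beta\notin[1,2]$, including IS, are examples.

## III. Related Works

### A. Methods that Discard Local Variables

Stochastic variational inference [11] and federated reconstruction [12] also recompute local variables instead of storing them. Nonconvex guarantees are available when every local variable is stored [13]. Theorem 2 shows that, for black-box methods, these two designs differ exponentially in the worst case.

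### B. Memory–Query Tradeoffs

In convex optimization, limited memory can force polynomially more queries [14], [15]. At inverse-polynomial accuracy the loss cannot be larger, since the subgradient method needs nearly linear memory. In parity learning the loss is exponential [16], but it relies on the inability to revisit samples. In our result the data are free, only criticality is sought, and the required storage can exceed every polynomial in the size of the output. We know of no earlier bound of this kind.

Our proof uses hidden valleys in the manner of [17] and a hidden long curve in the manner of [18]. Its discrete part adapts pebbling arguments [19] and their extension to arbitrary memory encodings [20], [21]. The new ingredient is a smooth objective in which every critical point, even a randomized one, reveals a solution of the discrete problem.

## IV. Problem Formulation

Samples are drawn i.i.d. from a distribution $\mathbb P$ with support $\mathcal V$. Problem (1) corresponds to the uniform distribution on the columns. Put

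$$\phi(\mathbf v,\mathbf W,\mathbf h)=d(\mathbf v\Vert\mathbf W\mathbf h),\qquad f(\mathbf W)=\mathbb E\min_{\mathbf h\in\mathcal H}\phi(\mathbf v,\mathbf W,\mathbf h).$$

**Definition 1.** A *coding* is a random vector $\mathbf h\in\mathcal H$ jointly distributed with $\mathbf v\sim\mathbb P$. The pair $(\mathbf W,\mathbf h)$ is *$\epsilon$-critical* if

$$\mathbb E\operatorname{gap}_{\mathcal H}(\nabla_{\mathbf h}\phi,\mathbf h)\le\epsilon
\quad\text{and}\quad
\operatorname{gap}_{\mathcal C}(\mathbb E\nabla_{\mathbf W}\phi,\mathbf W)\le\epsilon,$$

with gradients evaluated at $(\mathbf v,\mathbf W,\mathbf h)$. A dictionary is *$\epsilon$-critical* if some coding makes it so. It is *$\epsilon$-critical below level $\Phi$* if this coding can also be chosen with $\mathbb E\phi\le\Phi+\epsilon$.

For a finite family $\phi_i(\mathbf x,\mathbf h)$, $i\in[N]$, we use the same definition with $(i,\mathbf x)$ in place of $(\mathbf v,\mathbf W)$ and $i$ uniform.

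*Remark 1.* This notion is deliberately permissive. It includes the dictionary of every critical point of (1). For finitely supported $\mathbb P$ it includes every Clarke critical point of $f$, by the subdifferential formula for extremal-value functions [22]. If every coding problem is convex with a unique solution, Danskin's theorem shows that $0$-criticality is exactly criticality for $f$, as in [3]. The level excludes useless answers such as $\mathbf W=\mathbf 0$, $\mathbf h=\mathbf 0$.

**Definition 2.** An algorithm with *$M$ bits and $Q$ queries* has a state in $\{0,1\}^M$, initially fixed, and free access to an unlimited random seed. In round $t\in[Q]$ it chooses a query as an arbitrary function of $t$, the state and the seed. The next state is an arbitrary function of these and the answer. The output is a function of the final state and the seed.

For a finite family, a query returns the value and all derivatives of one $\phi_i$ at any one point. For a Bregman divergence, it returns those of the generator at any one point. The data and the initial factorization are known to the algorithm and are not charged to its storage. Streaming, mini-batch and multi-pass methods are thus all covered.

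## V. Algorithm

The inner loop in [3] applies repeated gradient steps with the current dictionary. Ours applies one step with each past dictionary, in order. This reproduces the coefficient vector that the sample would have had if it had been stored from the beginning. Recomputing per-sample quantities from a stored history is familiar from boosting by filtering [23].

> **Algorithm 1: Online NMF with replay**
>
> **Input:** a dictionary $\mathbf W_0\in\mathcal C$, a measurable initial coding rule $\mathbf h_0:\mathcal V\to\mathcal H$, and batch sizes $b_k$.
>
> **For** $k=0,1,2,\dots$
>
> 1) Draw $b_k$ fresh samples, one at a time. For each sample $\mathbf v$ and $j=0,\dots,k$, compute
> $$\mathbf h_{j+1}(\mathbf v)=\Pi_{\mathcal H}\{\mathbf h_j(\mathbf v)-L^{-1}\nabla_{\mathbf h}\phi(\mathbf v,\mathbf W_j,\mathbf h_j(\mathbf v))\}.$$
> Accumulate the average $\mathbf G_k$ of $\nabla_{\mathbf W}\phi(\mathbf v,\mathbf W_k,\mathbf h_k(\mathbf v))$ and the average $a_k$ of $\Vert\mathbf h_{k+1}(\mathbf v)-\mathbf h_k(\mathbf v)\Vert$. Discard $\mathbf v$.
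>
> 2) Store $\mathbf W_{k+1}=\Pi_{\mathcal C}\{\mathbf W_k-L^{-1}\mathbf G_k\}$, and set $\hat\mu_k=\Vert\mathbf W_{k+1}-\mathbf W_k\Vert+a_k$.

Here $L$ is the smoothness constant defined below. We write $\Phi_k=\mathbb E_{\mathbf v}\phi(\mathbf v,\mathbf W_k,\mathbf h_k(\mathbf v))$, so $\Phi_0$ is the initial loss.

## VI. Main Theorems

**Assumptions.**

1. $\mathcal V$ is compact, and $\mathcal C,\mathcal H$ are compact convex sets of diameter at most $D$.
2. $\phi$ and its gradient in $(\mathbf W,\mathbf h)$ are continuous on $\mathcal V\times\mathcal C\times\mathcal H$. This gradient is bounded by $B$ and is $L$-Lipschitz in $(\mathbf W,\mathbf h)$.

For positive data and the constraint sets of [3], these hold for every $\alpha$-divergence, every $\beta$-divergence and the Huber loss.

**Theorem 1 (Growing storage suffices).** *Under the Assumptions, Algorithm 1 has the following properties.*

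1. *If $\sum_k1/b_k<\infty$, then almost surely $\Phi_k$ converges and $\mathbf W_k$ converges to the set of $0$-critical dictionaries.*
2. *Given $\epsilon>0$ and $p\in(0,1)$, put*
$$\mu=\frac{\epsilon}{4(B+LD)},\qquad m=\Big\lceil\frac{16BD}{L\mu^2}\Big\rceil,\qquad b_k=\Big\lceil\frac{CB^2}{L^2\mu^2}\log\frac{2m}p\Big\rceil,$$
*where $C$ is a suitable absolute constant. Stop at the first $k$ with $\hat\mu_k\le2\mu$. With probability at least $1-p$, we have $k<m$, the pair $(\mathbf W_k,\mathbf h_k(\mathbf v))$ is $\epsilon$-critical, and $\Phi_k\le\Phi_0$.*

With $b_k=2^k$, part 1 uses $O(\log t)$ dictionaries after $t$ samples. For fixed $B,L,D$, part 2 uses $O(\epsilon^{-2})$ dictionaries, $\tilde O(\epsilon^{-4})$ samples and $\tilde O(\epsilon^{-6})$ gradient evaluations.

**Theorem 2 (Latent vectors must be stored).** *There is an absolute constant $c$ such that the following holds for all sufficiently large $n$ and all $N\ge8$. There is a random family of smooth functions $\phi_1,\dots,\phi_N$, whose derivatives of orders $0$ to $3$ are bounded by $1$, with constraints $\mathbf x\in[0,1]^{3n+4}$ and $\mathbf h\in[0,1]^{3n+1}$, on which every algorithm with at most $Nn/2$ bits and $2^{n/4}$ queries outputs an $(Nn)^{-c}$-critical $\mathbf x$ with probability at most $2^{-n/4}$.*

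**Theorem 3 (NMF needs the storage of the coefficient matrix).** *There is an absolute constant $c$ such that the following holds. Let $K$ be a sufficiently large multiple of $3$, and let*

$$N\ge2K,\qquad F=3K+3,\qquad \epsilon=(NK)^{-c},\qquad \mathcal C=[0,1]^{F\times K},\qquad \mathcal H=[0,1]^K .$$

*There are a positive $F\times N$ data matrix, an initial factorization, and a random Bregman divergence satisfying the Assumptions with $B,L,D\le1/\epsilon$, for which every algorithm with at most $NK/13$ bits and $2^{K/13}$ queries outputs a dictionary that is $\epsilon$-critical below level $\Phi_0$ with probability at most $2^{-K/13}$.*

*Remark 2.* Take $N=\lceil2^{\sqrt K}\rceil$. Every polynomial in $F,K,B,L,D,1/\epsilon$ is then eventually below $2^{K/13}$. So an algorithm with polynomially many queries needs more than $\epsilon^{-1/c}/13$ bits, although $F,K=O(\log^2(1/\epsilon))$. Together with Theorem 1, this shows that storage polynomial in $1/\epsilon$ is both necessary and sufficient for polynomial query complexity.

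## VII. Convergence Analysis

Algorithm 1 is an inexact projected gradient method in the pair consisting of the dictionary and the function $\mathbf h_k(\cdot)$. We can therefore follow the usual mini-batch analysis [24]. Define

$$\mathbf Z_k=\mathbf G_k-\mathbb E_{\mathbf v}\nabla_{\mathbf W}\phi(\mathbf v,\mathbf W_k,\mathbf h_k(\mathbf v)),\qquad
\mu_k=\Vert\mathbf W_{k+1}-\mathbf W_k\Vert+\mathbb E_{\mathbf v}\Vert\mathbf h_{k+1}(\mathbf v)-\mathbf h_k(\mathbf v)\Vert .$$

**Lemma 1 (Descent).** *We have $\Phi_{k+1}\le\Phi_k-\frac L4\mu_k^2+\Vert\mathbf Z_k\Vert\mu_k$. Moreover, $(\mathbf W_k,\mathbf h_k(\mathbf v))$ is $\big((B+LD)\mu_k+D\Vert\mathbf Z_k\Vert\big)$-critical.*

*Proof.* If $\mathbf x^+=\Pi_{\mathcal S}\{\mathbf x-\mathbf g/L\}$, then $\langle\mathbf g,\mathbf x^+-\mathbf x'\rangle\le L\langle\mathbf x-\mathbf x^+,\mathbf x^+-\mathbf x'\rangle$ for all $\mathbf x'\in\mathcal S$. Hence

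$$\langle\mathbf g,\mathbf x^+-\mathbf x\rangle\le-L\Vert\mathbf x^+-\mathbf x\Vert^2,\qquad
\operatorname{gap}_{\mathcal S}(\mathbf g,\mathbf x)\le(\Vert\mathbf g\Vert+LD)\Vert\mathbf x^+-\mathbf x\Vert .$$

The second inequality gives the criticality claim. Insert the first into the quadratic upper bound for $\phi(\mathbf v,\cdot,\cdot)$ and average over $\mathbf v$. This gives

$$\Phi_{k+1}\le\Phi_k-\tfrac L2\big(\Vert\mathbf W_{k+1}-\mathbf W_k\Vert^2+\mathbb E_{\mathbf v}\Vert\mathbf h_{k+1}-\mathbf h_k\Vert^2\big)+\Vert\mathbf Z_k\Vert\mu_k .$$

The quantity in parentheses is at least $\mu_k^2/2$. ∎

*Proof of Theorem 1.* The functions $\mathbf h_k$ and $\mathbf h_{k+1}$ are determined before batch $k$ is drawn. Thus $\mathbb E\Vert\mathbf Z_k\Vert^2\le B^2/b_k$, and in part 1 we have $\sum_k\Vert\mathbf Z_k\Vert^2<\infty$ almost surely. By Lemma 1,

$$\Phi_{k+1}\le\Phi_k-\tfrac L8\mu_k^2+\tfrac2L\Vert\mathbf Z_k\Vert^2 .$$

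So $\Phi_k$ converges, $\mu_k\to0$, and both gaps tend to zero. Suppose $\mathbf W_k\to\mathbf W$ along a subsequence. Along a further subsequence, the laws of $(\mathbf v,\mathbf h_k(\mathbf v))$ converge weakly on the compact set $\mathcal V\times\mathcal H$. The limit is a coding, and by continuity both of its gaps at $\mathbf W$ vanish. This proves part 1.

For part 2, use the vector Hoeffding inequality [25]: the mean of $b$ independent centered vectors of norm at most $R$ exceeds $u$ in norm with probability at most $2\exp(-bu^2/(2R^2))$. Since $\Vert\mathbf h_{k+1}-\mathbf h_k\Vert\le B/L$, with probability at least $1-p$ we have

$$\Vert\mathbf Z_k\Vert\le L\mu/8\quad\text{and}\quad|\hat\mu_k-\mu_k|\le\mu\qquad\text{for all }k<m .$$

Before stopping, $\mu_k\ge\mu$, so each iteration lowers $\Phi_k$ by at least $L\mu^2/8$. The total decrease is at most $\sqrt2BD$, so the algorithm stops at some $k<m$. At that point $\mu_k\le3\mu$, and Lemma 1 finishes the proof. ∎

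## VIII. Storage Analysis

We first describe the idea. The latent vector of sample $i$ moves along a hidden track with gates $1,\dots,i-1$. Gate $r$ opens when the shared variable displays a key $\mathbf u_r$. At the end of its track, sample $i$ pulls the shared variable towards the key $\mathbf u_i$.

The shared variable has room for only one key, and a clock selects which sample may pull. Waiting samples drive the clock until it shows their gate. A circular clock would create an easily found equilibrium at its center, so ours runs along a hidden helix with exponentially many turns.

### A. Notations and Construction

We write $O^*(u)$ for a quantity of norm at most $(Nn)^Cu$, where $C$ is an absolute constant independent of the small parameter $\delta$ below. We take $\delta=(Nn)^{-c_1}$ with $c_1$ sufficiently large.

Fix a smooth nondecreasing function $\lambda$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put

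$$\eta(t)=\lambda(2-|t|),\qquad\kappa(t)=(1-t)_+^2 .$$

Thus $\eta=1$ on $[-1,1]$ and $\eta=0$ outside $(-2,2)$.

*1) Tokens.* A *token* is an element of $\{-2,2\}^n$. Let $\mathbf b_0=(2,\dots,2)$. Let $[\mathbf w]$ denote the token nearest to $\mathbf w$, with ties broken by a fixed rule. If $\mathbf b$ is a token and $\Vert\mathbf w-\mathbf b\Vert<2$, then $[\mathbf w]=\mathbf b$. The path

$$\Upsilon(\mathbf b,\mathbf b';t)=\big(\mathbf b+\lambda(2t)(\mathbf b'-\mathbf b),\ \mathbf b+\lambda(2t-1)(\mathbf b'-\mathbf b)\big)$$

moves from $(\mathbf b,\mathbf b)$ to $(\mathbf b',\mathbf b')$ during $t\in[0,1]$. Its second half equals $\mathbf b$ for $t\le1/2$, and its first half equals $\mathbf b'$ for $t\ge1/2$.

Draw independent uniform tokens $\mathbf c_{i,r}$, $1\le r\le i\le N$, called *secrets*. Put $\mathbf c_{i,0}=\mathbf b_0$, and define the *keys* $\mathbf u_i=\mathbf c_{i,i}$. Let $Q=\lfloor2^{n/4}\rfloor$ and $J=Q+1$. Independently of the secrets, draw *markers* $\mathbf m_1,\dots,\mathbf m_J$ uniformly without replacement from the tokens other than $\mathbf m_0=\mathbf b_0$.

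*2) Variables.* Write

$$\mathbf h=(z,\mathbf q,\mathbf w),\qquad\mathbf x=(a,\boldsymbol\xi,\sigma,\mathbf y),\qquad\boldsymbol\xi=(\boldsymbol\zeta,\mathbf p).$$

Here $\mathbf q=(\mathbf q^1,\mathbf q^2)$ and $\mathbf p=(\mathbf p^1,\mathbf p^2)$ lie in $\mathbb R^{2n}$, while $\mathbf w,\mathbf y\in\mathbb R^n$ and $\boldsymbol\zeta\in\mathbb R^2$. The feasible boxes are given by $z\in[0,N]$, $a\in[0,4]$ and $\sigma\in[-1,N+1]$, with all other coordinates in $[-4,4]$.

*3) Tracks.* Let $\boldsymbol\gamma_1\equiv(\mathbf b_0,\mathbf b_0)$. For $i\ge2$ let

$$\boldsymbol\gamma_i(z)=\Upsilon\big(\mathbf c_{i,r-1},\mathbf c_{i,r};\,8(z-r)+\tfrac12\big),$$

where $r$ is the element of $[i-1]$ nearest to $z$. This smooth curve moves only where $|z-r|<1/16$. Define

$$\begin{aligned}
\Delta_i&=\Vert\mathbf q-\boldsymbol\gamma_i(z)\Vert^2,\\
o_i&=1-\sum_{r=1}^{i-1}\eta(16(z-r))\big(1-\eta(2\Vert\mathbf w-\mathbf u_r\Vert^2)\big),\\
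A_i&=z-(2z+2)\,o_i\,\kappa(\Delta_i)+(\tfrac12-z)_+^2\Delta_i,\\
I_i&=\lambda(4(z-N)+2)\,\kappa(\Delta_i).
\end{aligned}$$

The function $A_i$ has a descending valley along the track. The factor $o_i$ interrupts the valley at each closed gate, and $I_i$ detects its end.

*4) Helix.* Let $\boldsymbol\gamma(\theta)=(\mathbf b_0,\mathbf b_0)$ for $\theta\le0$, and

$$\boldsymbol\gamma(\theta)=\Upsilon(\mathbf m_{j-1},\mathbf m_j;\,\theta-2\pi j+3)\qquad\text{for }\theta\in[2\pi(j-1),2\pi j],\ j\in[J].$$

The tube $\mathcal T$ consists of the points $\boldsymbol\xi=(\varrho\cos\theta,\varrho\sin\theta,\boldsymbol\gamma(\theta)+\mathbf p')$ with $\varrho>0$, $\theta\in[-1,2\pi J]$ and

$$\Delta:=(\varrho-2)^2+\Vert\mathbf p'\Vert^2+4\varrho\big(1-\cos\min\{\theta,0\}\big)<1 .$$

The coordinates $(\theta,\varrho,\mathbf p')$ are unique. Indeed, at two angles differing by a nonzero multiple of $2\pi$, one half of $\boldsymbol\gamma$ carries two distinct markers, which are at distance at least $4$.

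Let $\boldsymbol\xi_0=(2,0,\mathbf b_0,\mathbf b_0)$ and $\Delta_0=\Vert\boldsymbol\xi-\boldsymbol\xi_0\Vert^2$. The ball $\{\Delta_0<1\}$ lies in the part of $\mathcal T$ with $|\theta|<\pi/6$. For $|\theta|\le1$,

$$\Delta_0=(\varrho-2)^2+\Vert\mathbf p'\Vert^2+4\varrho(1-\cos\theta).\tag{3}$$

Put $\chi=\kappa(\Delta)\lambda(2\pi J-\theta)$ on $\mathcal T$ and $\chi=0$ elsewhere. Define

$$U=a-(2a+2)\big[(1-\lambda(a-1))\kappa(\Delta_0)+\lambda(a-1)\chi\big]+(\tfrac12-a)_+^2\Delta_0 .$$

*5) Clock.* For an $N$-periodic function $g$, write $g(s)$ as shorthand for

$$\lambda(2\varrho-1)\Big[\lambda(a-2)\,g\Big(\frac{N\theta}{2\pi}\Big)+(1-\lambda(a-2))\,g\Big(-\frac{N\theta}{2\pi}\Big)\Big],$$

where $(\varrho,\theta)$ are polar coordinates of $\boldsymbol\zeta$. This expression is defined everywhere and involves no marker. On $\mathcal T$ it is the value of $g$ at $s=N\theta/(2\pi)$ if $a>3$, and at $s=-N\theta/(2\pi)$ if $a<2$.

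Let $S$ be a mollified $N$-periodic sawtooth with $1\le S\le2$ and

$$S'(t)=-1/N\qquad\text{whenever }\operatorname{dist}(t,N\mathbb Z)\ge1/8 .$$

Let $\eta_i(t)=\eta(4\operatorname{dist}(t-i,N\mathbb Z))$. The losses are

$$\boxed{\ \psi_i=U+A_i+\delta\big[8N(\sigma-z)_+^2S(s-z)-\sigma\big]+\delta^2I_i\,\eta_i(s)\Vert\mathbf y-\mathbf u_i\Vert^2+\delta^3\Vert\mathbf w-\mathbf y\Vert^2 .\ }$$

Each term is continuously differentiable on the whole space. On the boxes enlarged by $2$ in every coordinate, the values, gradients and gradient Lipschitz constants of the terms are $O^*(1)$, before multiplication by powers of $\delta$.

### B. Preliminary Lemmas

We use the following fact repeatedly. If the gap is at most $u$ and a step $\tau\mathbf e$ is feasible, where $\tau>0$ and $1/\tau=O^*(1)$, then the derivative along $\mathbf e$ is at least $-O^*(u)$.

Both the tracks and the helix are built from

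$$R(z,\Delta)=z-(2z+2)\kappa(\Delta)+(\tfrac12-z)_+^2\Delta .$$

**Lemma 2 (No interior equilibrium).** *Let $z\ge0$, $\bar\Delta\ge1$ and $0\le\Delta\le\bar\Delta$. If $\Delta\,\partial_\Delta R\le1/(100\bar\Delta)$, then one of the following holds:*

- *(a) $\Delta\le1/100$ and $\partial_zR\le-1/2$;*
- *(b) $z\ge1/4$ and $\partial_zR\ge1/2$.*

*Proof.* We have

$$\partial_\Delta R=4(z+1)(1-\Delta)_++(\tfrac12-z)_+^2,\qquad\partial_zR=1-2\kappa(\Delta)-2(\tfrac12-z)_+\Delta .$$

If $\Delta\le1/2$, the hypothesis gives $2\Delta\le1/100$, and (a) follows. If $\Delta>1/2$, it gives $2(1-\Delta)_+\le1/100$ and $(\frac12-z)_+\Delta\le1/10$, and (b) follows. ∎

Fix a $\delta^8$-critical point $\mathbf x$ of the family $(\psi_i)$, together with a coding that witnesses this. Call $(i,\mathbf h)$ *good* if the gap of $\nabla_{\mathbf h}\psi_i(\mathbf x,\mathbf h)$ is at most $\delta^4$. By Markov's inequality, the random pair is good with probability at least $1-\delta^4$.

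**Lemma 3 (Critical coefficients).** *Every good pair $(i,\mathbf h)$ is of one of two kinds:*

- *finished: $z\ge N-1/8$ and $\Delta_i\le1/100$;*
- *stuck at some $r\in[i-1]$: $|z-r|<1/8$ and $\Vert\mathbf w-\mathbf u_r\Vert^2>1/2$.*

*Proof.* Suppose the pair is not stuck. Then $o_i=1$ and $\nabla o_i=\mathbf 0$, so

$$\nabla_{\mathbf h}\psi_i=\nabla_{\mathbf h}R(z,\Delta_i)+O^*(\delta).$$

Comparison with the feasible point $(z,\boldsymbol\gamma_i(z),\mathbf w)$ gives $\Delta_i\,\partial_\Delta R=O^*(\delta)$. Hence Lemma 2 applies with $\bar\Delta=O^*(1)$.

Let $\mathbf e=(1,\boldsymbol\gamma_i'(z),\mathbf 0)$ if $\Delta_i<1$, and $\mathbf e=(1,\mathbf 0,\mathbf 0)$ otherwise. The derivative of $R(z,\Delta_i)$ along $\mathbf e$ is $\partial_zR$. In the second case this holds because $\partial_\Delta R=0$ for $z\ge1/2$, while $\boldsymbol\gamma_i'=\mathbf 0$ for $z<1/2$.

If $\Delta_i<1$ then $\mathbf q\in[-3,3]^{2n}$. So only the bounds on $z$ can obstruct a step of inverse-polynomial length along $\pm\mathbf e$. The direction $-\mathbf e$ excludes case (b). In case (a), the direction $\mathbf e$ forces $z\ge N-1/8$. ∎

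**Lemma 4 (The clock can advance).** *Suppose $[\mathbf p^1]\ne\mathbf m_J$. Then $\boldsymbol\xi\in\mathcal T$ and $a\notin[2,3]$, so $s$ is defined. Moreover $\partial_sU\le0$, where $a,\varrho,\mathbf p'$ are held fixed.*

*Proof.* If $\boldsymbol\xi\in\mathcal T$, the hypothesis gives $\theta<2\pi J-1$, so $\chi=\kappa(\Delta)$ near $\boldsymbol\xi$. The gradient of $U$ has gap $O^*(\delta)$. There are three cases.

First, suppose that $a\le1$, or $\boldsymbol\xi\notin\mathcal T$, or $\boldsymbol\xi\in\mathcal T$ with $\theta\le0$. Then $\nabla U=\nabla R(a,\Delta_0)$. In the last two situations this is because $\chi$ and $\kappa(\Delta_0)$ have the same value and gradient. Comparison with $(a,\boldsymbol\xi_0)$ shows that Lemma 2 applies. Varying $a$ then gives $a>3$ and $\Delta_0\le1/100$. In particular $\boldsymbol\xi\in\mathcal T$.

Second, suppose that $\boldsymbol\xi\in\mathcal T$, $\theta>0$ and $a\ge2$. Then $\nabla U=\nabla R(a,\Delta)$. Compare with the point having the same $a$ and $\theta$, but $\varrho=2$ and $\mathbf p'=\mathbf 0$. Lemma 2 applies, and again $a>3$.

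In the remaining case, $\boldsymbol\xi\in\mathcal T$, $\theta>0$ and $1<a<2$.

If $a>3$, then $\partial_\theta\Delta\le0$ gives $\partial_\theta U\le0$, and $s$ increases with $\theta$. In the remaining case, $\partial_\theta\chi=0$, and $\partial_\theta\kappa(\Delta_0)\le0$ by (3). Thus $\partial_\theta U\ge0$, and $s$ decreases with $\theta$. ∎

### C. Key Lemmas

**Lemma 5 (Every critical point reveals a token).** *Every $\delta^8$-critical $\mathbf x$ satisfies $[\mathbf p^1]=\mathbf m_J$ or $[\mathbf y]=\mathbf u_N$.*

*Proof.* Assume $[\mathbf p^1]\ne\mathbf m_J$, so that Lemma 4 applies. Expectations refer to the witnessing pair $(i,\mathbf h)$.

*Step 1: few samples lag behind $\sigma$.* We have

$$\mathbb E\,\partial_\sigma\psi_i=\delta\big(16N\,\mathbb E[(\sigma-z)_+S(s-z)]-1\big).$$

This equals $-\delta$ if $\sigma\le0$, and exceeds $\delta$ if $\sigma\ge N+1/2$. Both contradict criticality. Hence $\sigma$ can move by $1/2$ in either direction, and the derivative is at most $2\delta^8$ in absolute value. Since $1\le S\le2$,

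$$\frac1{64N}\le\mathbb E(\sigma-z)_+\le\frac1{8N},\qquad\text{and so}\qquad\Pr\big(z\le\sigma-\tfrac12\big)\le\frac1{4N}.\tag{4}$$

*Step 2: some sample stops the clock.* Since $\mathcal T\subseteq[-3,3]^{2n+2}$, a step in the direction $\partial_s$ is feasible. Therefore

$$-O^*(\delta^8)\le\mathbb E\,\partial_s\psi_i=\partial_sU+8N\delta\,\mathbb E[(\sigma-z)_+^2S'(s-z)]+O^*(\delta^2).$$

Suppose that no good pair has both $z<\sigma$ and $\operatorname{dist}(s-z,N\mathbb Z)<1/8$. By Lemma 4, (4) and Jensen's inequality, the right side is then at most $-8\delta/(64N)^2+O^*(\delta^2)$. This is a contradiction.

Let $(i^*,\mathbf h^*)$ be such a good pair. Let $r$ be the gate at which it is stuck, or $r=N$ if it is finished. Then

$$\sigma>r-\tfrac18,\qquad\operatorname{dist}(s-r,N\mathbb Z)\le\tfrac14 .$$

In particular, $\eta_r(s)=1$ and $\eta_i(s)=0$ for $i\ne r$.

*Step 3: key $r$ is displayed.* A good unfinished pair with $i=r$ has $z<r-7/8<\sigma-1/2$. By (4), the probability that $i=r$ and the pair is finished is at least

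$$\frac1N-\frac1{4N}-\delta^4\ge\frac1{2N}.$$

On this event $I_r\ge1/2$, and always $I_r\ge0$. Comparing $\mathbf y$ with $\mathbf u_r$ gives

$$\delta^8\ge\langle\mathbb E\nabla_{\mathbf y}\psi_i,\mathbf y-\mathbf u_r\rangle\ge\frac{\delta^2}{2N}\Vert\mathbf y-\mathbf u_r\Vert^2-O^*(\delta^3).$$

Thus $\Vert\mathbf y-\mathbf u_r\Vert\le1/4$.

*Step 4: $r=N$.* Otherwise $(i^*,\mathbf h^*)$ is stuck at $r$. At that gate, $A_{i^*}$ is a nondecreasing function of $\Vert\mathbf w-\mathbf u_r\Vert$. Since $\Vert\mathbf w^*-\mathbf u_r\Vert>1/\sqrt2$,

$$\langle\nabla_{\mathbf w}\psi_{i^*},\mathbf w^*-\mathbf u_r\rangle\ge2\delta^3\langle\mathbf w^*-\mathbf y,\mathbf w^*-\mathbf u_r\rangle\ge\delta^3/2 .$$

This contradicts goodness. ∎

We now reduce queries to a guessing game. Given a query $(i,\mathbf x,\mathbf h)$ with $i\ge2$, let $r$ be the element of $[i-1]$ nearest to $z$. A referee acts as follows.

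1. It tests $[\mathbf q^1]$ and $[\mathbf q^2]$ against $\mathbf c_{i,r-1}$ and $\mathbf c_{i,r}$, tests $[\mathbf w]$ against $\mathbf u_r$, and reports the five outcomes. A successful test is a *hit*.
2. If $\mathbf u_r$ and one of $\mathbf c_{i,r-1},\mathbf c_{i,r}$ were hit, it *reveals* both $\mathbf c_{i,r-1}$ and $\mathbf c_{i,r}$.
3. If $\mathbf c_{i,i-1}$ was hit, it reveals $\mathbf u_i$.
4. For each of $[\mathbf p^1],[\mathbf p^2]$ that equals a marker $\mathbf m_j$, it reports $j$ and the adjacent markers.

For $i=1$ it reveals $\mathbf u_1$ and applies rule 4.

**Lemma 6 (Simulation).** *The query and the referee's reply in that round determine $\psi_i$ on the ball of radius $1/100$ around the query point.*

*Proof.* Suppose a point of the ball lies in $\mathcal T$ with $\theta\in[2\pi(j-1),2\pi j]$. Then one half of the queried $\mathbf p$ is within distance $2$ of $\mathbf m_{j-1}$ or $\mathbf m_j$, so rule 4 supplies both. The part of $\mathcal T$ with $\theta\le0$ is known. Hence $U$ is determined.

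It remains to determine $o_i\kappa(\Delta_i)$ and $I_i\Vert\mathbf y-\mathbf u_i\Vert^2$ for $i\ge2$. Only gate $r$ affects the ball. If neither $\mathbf c_{i,r-1}$ nor $\mathbf c_{i,r}$ is hit, then $\kappa(\Delta_i)=0$ on the ball. If rule 2 applies, all ingredients of $o_i\kappa(\Delta_i)$ are known.

Otherwise $\mathbf u_r$ is not hit, so $o_i=1-\eta(16(z-r))$ on the ball. This vanishes wherever the track moves. Elsewhere the track equals $(\mathbf c,\mathbf c)$ for some $\mathbf c\in\{\mathbf c_{i,r-1},\mathbf c_{i,r}\}$, and either $\mathbf c$ was hit or $\kappa(\Delta_i)=0$.

Finally, $I_i$ vanishes on the ball unless $\mathbf c_{i,i-1}$ is hit. In that case $I_i$ and $\mathbf u_i$ are both known. ∎

Treat the output as round $Q+1$, in which $[\mathbf y]$ is tested against $\mathbf u_N$. A secret *appears* when it is hit or revealed, with hits preceding revelations within a round. It is *remembered at time $t$* if its first appearance after round $t$ is a hit. *Row $i$* consists of $\mathbf c_{i,1},\dots,\mathbf c_{i,i}$.

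**Lemma 7 (Many secrets are remembered at once).** *Suppose that the output hits $\mathbf u_N$ and no secret is remembered at time $0$. Then at some time at least $N-1$ secrets are remembered.*

*Proof.* We first prove a claim. Suppose that no secret of row $i\ge2$ is remembered at time $t$, and that $\mathbf u_i$ is hit in round $t'>t$. Then $\mathbf u_1,\dots,\mathbf u_{i-1}$ are hit, in this order, strictly between rounds $t$ and $t'$.

For $r\in[i]$, let $t_r\le t'$ be the first round after $t$ in which one of $\mathbf c_{i,r},\dots,\mathbf c_{i,i}$ appears. None of these secrets is hit in round $t_r$, since it would then be remembered. So one of them is revealed. By rules 2 and 3, round $t_r$ must hit $\mathbf c_{i,r-1}$, and if $r<i$ it must also hit $\mathbf u_r$. By definition $t_r\le t_{r+1}$. The inequality is strict, because round $t_{r+1}$ hits $\mathbf c_{i,r}$ and round $t_r$ does not. This proves the claim.

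The claim with $i=N$ and $t=0$ gives rounds $\tau_1<\dots<\tau_N$ that hit $\mathbf u_1,\dots,\mathbf u_N$. Choose such a sequence with $\tau_1$ maximal. If some row $i\ge2$ had no secret remembered at time $\tau_1$, the claim with $t'=\tau_i$ would give another such sequence with a later start. So each of the rows $2,\dots,N$ contains a secret remembered at time $\tau_1$. ∎

### D. Proof of Theorem 2

Consider an algorithm with $M\le Nn/2$ bits and $Q$ queries whose answers are determined by the referee's replies. Fix its seed.

*The last marker.* Fix the secrets. Call round $t\le J$ *lucky* if $[\mathbf p^1]$ or $[\mathbf p^2]$ belongs to $\{\mathbf m_t,\dots,\mathbf m_J\}$. If no earlier round is lucky, these two tokens are a fixed function of $\mathbf m_1,\dots,\mathbf m_{t-1}$. Some round is therefore lucky with probability at most $2J^2/(2^n-J)=O(2^{-n/2})$. This also bounds the probability that the output has $[\mathbf p^1]=\mathbf m_J$.

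*The last key.* Fix the markers. For a fixed time $t$ and a fixed state, run the algorithm from that state in round $t+1$ against uniformly random secrets. It makes at most $5Q+1$ tests. Given the history of this run, a secret that has not appeared is uniform on the tokens not excluded by failed tests. Testing it therefore succeeds with conditional probability at most $2^{1-n}$. The probability that at least $k$ secrets first appear as hits is thus at most

$$\big((5Q+1)2^{1-n}\big)^k\le2^{-2nk/3}.$$

Apply this with $k=1$ to the initial state, and with $k=N-1$ to all times and all states. The actual continuation after any time is one of these runs. By Lemma 7 and $N\ge8$,

$$\Pr([\mathbf y]=\mathbf u_N)\le2^{-2n/3}+Q\,2^{Nn/2}\,2^{-2n(N-1)/3}\le2^{-2n/3}+2^{-5n/12}.$$

By Lemma 5, the output is $\delta^8$-critical for $(\psi_i)$ with probability at most $2^{-n/4}$ when $n$ is large.

*Normalization.* Convolve each $\psi_i$ with a smooth product kernel supported in the ball of radius $\delta^9$. Near the boxes, gradients change by $O^*(\delta^9)$, and third derivatives are $O^*(\delta^{-9})$. Every $\delta^8/2$-critical point of the new family is therefore $\delta^8$-critical for $(\psi_i)$. By Lemma 6, the referee's reply determines all derivatives of the new function at the query point.

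Finally, multiply by a fixed smooth cutoff equal to $1$ near the boxes, map the boxes affinely onto unit cubes, and divide by a fixed power of $Nn$. Gaps are invariant under the affine change, so the resulting family has the stated properties. ∎

### E. Proof of Theorem 3

Write $K=3n+3$ and $N_0=N-K\ge N/2$. Take $\phi_1,\dots,\phi_{N_0}$ from Theorem 2. For large $K$ we have $NK/13\le N_0n/2$ and $K/13\le n/4$. It therefore suffices to give a reduction that preserves the numbers of bits and queries.

Let $\rho$ be a sufficiently small inverse power of $NK$, and put $\tau=\rho^7$. Below, the factors hidden by $O^*$ do not depend on $\rho$.

*Step 1: target losses.* Split $\mathbf y\in\mathbb R^F$ as

$$\mathbf y=(\mathbf r,\mathbf t,\mathbf s)\in\mathbb R^{K+2}\times\mathbb R^K\times\mathbb R^{K+1},\qquad\mathbf t=(t_1,t_2,\mathbf t').$$

With $\mathbf e_j$ the standard basis vectors, define

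$$\begin{aligned}
\Psi&=\sum_{i=1}^{N_0}\eta\big(4(N_0t_2-i)\big)\big(1+\phi_i(\mathbf s,\mathbf t')\big)\in[0,2],\\
g_j&=\rho^{-6}\Vert\mathbf t-\mathbf e_j\Vert^2+\rho^{-2}\,\mathbb 1_{j\ne1}\Vert\mathbf s\Vert^2,&&j\in[K],\\
g_{K+i}&=\rho^{-2}(t_1-1)^2+\rho^{-2}(t_2-i/N_0)^2+\Psi,&&i\in[N_0].
\end{aligned}$$

Up to additive constants, the functions $g_{K+i}$ are convex combinations of two fixed functions. Hence, on $[0,K]^{2K+1}$,

$$g_j=\text{const}+\sum_{l=1}^{K+2}\alpha_{jl}G_l(\mathbf t,\mathbf s),$$

with known, distinct vectors $\boldsymbol\alpha_j\in[0,1]^{K+2}$. After a smooth cutoff outside this cube, the $G_l$ and their first three derivatives are $O^*(\rho^{-6})$ everywhere.

*Step 2: a Bregman realization.* Define the generator and the data by

$$\omega(\mathbf y)=\frac\tau2\big(\Vert\tau^2\mathbf r\Vert^2+\Vert\mathbf t\Vert^2+\Vert\mathbf s\Vert^2\big)-\tau^2\sum_l\sin(\tau^2r_l)\,G_l(\mathbf t,\mathbf s),\qquad
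\mathbf v_j=\mathbf 1+(\tau^{-4}\boldsymbol\alpha_j,\mathbf 0,\mathbf 0).$$

In the variables $(\tau^2\mathbf r,\mathbf t,\mathbf s)$, the Hessian is $\tau(\mathbf I+O^*(\rho))$. So $\omega$ is strongly convex. At any point, all but at most one summand of $\Psi$ vanish to infinite order. Thus one query to the family $(\phi_i)$ answers a query to $\omega$.

In the original variables, the $\mathbf r$-block of $\nabla^2\omega$ is $O^*(\tau^5)$, and the $(\mathbf t,\mathbf s)$-block is $O^*(\tau)$. The mixed block has columns $-\tau^4\cos(\tau^2r_l)\nabla G_l$. By (2),

$$\nabla_{\mathbf y}d(\mathbf v_j\Vert\mathbf y)=\nabla g_j(\mathbf y)+O^*(\tau)\qquad\text{on }[0,K]^F.\tag{5}$$

This cube contains every product $\mathbf W\mathbf h$. On it, $d(\mathbf v_j\Vert\cdot)-g_j$ is constant up to $O^*(\tau)$. The constants $B,L,D$ are polynomial in $NK$.

*Step 3: the level determines the shape of the dictionary.* Let the three row blocks of $\mathbf W_0$ be $\mathbf 0$, $\mathbf I_K$ and $\mathbf 0$. Put $\mathbf h_0(\mathbf v_j)=\mathbf e_j$ for $j\le K$, and $\mathbf h_0(\mathbf v_{K+i})=(1,i/N_0,\mathbf 0)$. Initially, every $g_j$ is at most $2$.

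Suppose that $(\mathbf W,\mathbf h)$ is $\rho$-critical with expected loss at most $\Phi_0+\rho$. Since all the $g_j$ are nonnegative,

$$\mathbb E[g_j(\mathbf W\mathbf h)\mid\mathbf v=\mathbf v_j]\le3N\qquad\text{for every }j.\tag{6}$$

Let $\mathbf T$ and $\mathbf X$ be the second and third row blocks of $\mathbf W$. For each $j\le K$, (6) gives a vector $\mathbf h^j\in[0,1]^K$ with

$$\mathbf T\mathbf h^j=\mathbf e_j+O^*(\rho^3),\qquad\text{and}\qquad\mathbf X\mathbf h^j=O^*(\rho)\ \text{ if }j\ne1 .$$

Some index $l(j)$ satisfies $T_{j,l(j)}h^j_{l(j)}\ge1/(2K)$, so both factors are at least $1/(2K)$. By nonnegativity, the other entries of column $l(j)$ of $\mathbf T$ are $O^*(\rho^3)$. Thus $l$ is a permutation, and it can be read from $\mathbf W$.

Reorder the columns accordingly. The entries of $\mathbf T$ and $\mathbf h^j$ are at most $1$, so $\mathbf T=\mathbf I+O^*(\rho^3)$ and $\mathbf h^j=\mathbf e_j+O^*(\rho^3)$. Every column of $\mathbf X$ except the first is therefore $O^*(\rho)$. Call the first column $\mathbf x$.

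*Step 4: criticality transfers to $\mathbf x$.* Write $\mathbf h=(h_1,h_2,\mathbf h')$. Conditionally on $\mathbf v=\mathbf v_{K+i}$, (6) shows that $(\mathbf T\mathbf h,\mathbf X\mathbf h)$ is within mean distance $O^*(\rho)$ of $((1,i/N_0,\mathbf h'),\mathbf x)$.

In the derivative with respect to $\mathbf h'$, the two quadratic penalties have gradients $O^*(\rho^{-2})$ and are multiplied by off-diagonal entries of $\mathbf T$. They therefore contribute $O^*(\rho)$. By (5), the chain rule and the Lipschitz continuity of $\nabla\Psi$,

$$\nabla_{(\mathbf x,\mathbf h')}\,d(\mathbf v_{K+i}\Vert\mathbf W\mathbf h)=\nabla\phi_i(\mathbf x,\mathbf h')+\text{an error of mean norm }O^*(\rho).$$

For $j\le K$, the derivative with respect to $\mathbf x$ is $2\rho^{-2}\mathbb 1_{j\ne1}h_1\mathbf X\mathbf h+O^*(\tau)$. Its conditional mean is $O^*(\rho)$, because (6) gives $\mathbb E[h_1\mid\mathbf v=\mathbf v_j]=O^*(\rho^3)$ for $j\ne1$.

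Now restrict the comparison points in Definition 1 to those that change only $\mathbf x$ or only $\mathbf h'$. It follows that $\mathbf x$ is $O^*(\rho)$-critical for $(\phi_i)$, witnessed by the conditional laws of $\mathbf h'$. Choose $\rho$ so that this is within the accuracy of Theorem 2. Then choose $c$ so that $\epsilon\le\rho$ and $B,L,D\le1/\epsilon$. ∎

### F. Discussions

The storage bound in Theorem 3 is optimal up to a logarithmic factor. Table I compares it with three upper bounds at the same accuracy.

**Table I.** Storage and queries needed to reach an $\epsilon$-critical dictionary below the initial level.

| Method | Bits | Queries |
|---|---|---|
| Batch projected gradient | $O(NK\log(NK))$ | $(NK)^{O(1)}$ |
| Coding from scratch, if the coding problem is convex | $O(FK\log(NK))$ | $(NK)^{O(1)}$ |
| Coding from scratch by grid search | $O(FK\log(NK))$ | $(NK)^{O(K)}$ |
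| Any algorithm, general Bregman divergence | at most $NK/13$ | more than $2^{K/13}$ |

The first row follows from Lemma 1, with exact averages and with coefficients stored rather than replayed. The next two follow because replacing the coefficients by nearly optimal ones preserves descent, up to the coding tolerance. Rounding to $O(\log(NK))$ bits per entry adds only an inverse-polynomial error, whose exponent can be chosen freely.

The lower bound is a worst-case statement over Bregman divergences accessed through an oracle, and its generator is not separable. It applies to unified frameworks such as that of [3], but it does not exclude a bounded-storage method tailored to one explicit divergence such as IS. We also have not determined the optimal exponent of $1/\epsilon$ in the storage. Finally, Theorem 1 gives the joint criticality that batch methods give. It does not assert that the coefficients are globally optimal.
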